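# The impact of state splitting on predictive accuracy in probabilistic tree automata: a global guarantee for split–merge training

Claude

*Autonomous unpublished manuscript*

**Keywords:** Tree automata, Statistical ML, State splitting, Local optima

**Abstract.** Split–merge training refines a probabilistic tree automaton by splitting states, re-estimating weights, and undoing the splits that do not pay off. We prove that small splits suffice to escape every poor local optimum. Suppose that an automaton with $n$ states predicts a corpus worse than some automaton with $m$ states does, by more than $\varepsilon$ nats per node. Then a split that adds only $O(\varepsilon^{-1}\log(2mn/\varepsilon))$ states closes a fraction of the gap that is inverse polynomial in $m$ and $n$, for a fixed alphabet and fixed $\varepsilon$. A greedy split–merge procedure therefore comes within $\varepsilon$ of the best $m$-state automaton in polynomially many rounds. The automata may be nondeterministic, and the corpus need not come from a finite-state source. The number of added states is optimal up to a constant factor. We also show that $\Theta(\log\log m)$ consecutive binary splits are sufficient, and in the worst case necessary, to escape when $\varepsilon=1/3$ and $n\le m$.

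## 1. Introduction

A standard way to learn a probabilistic tree language from a treebank is to start from a coarse automaton and refine its states. Petrov et al. [11] split every state in two, perturb and retrain the weights by expectation maximisation (EM), and merge back the least useful splits. Dietze [4] gave this method an automata-theoretic foundation. He conjectured that merging cannot raise the maximum likelihood of a corpus that is already accepted, provided that the automata involved are bottom-up deterministic. Björklund [1] proved the conjecture, and remarked that a succession of splits and merges might still make progress.

This leaves open whether such a succession can be relied on. Splitting can be done without changing the distribution, and EM never lowers the likelihood, but neither fact limits how poor the automaton may be when training stalls. If a much better automaton has $m$ states, it is conceivable that nothing is gained until about $m$ states have been added at once.

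We show that logarithmically many are enough. Whenever the current automaton trails some $m$-state automaton by more than $\varepsilon$ per node, a split of logarithmic size closes a guaranteed fraction of the gap. Such splits can be found by direct search and repeated, with retraining and merging in between, until the gap is at most $\varepsilon$. The result also applies to the symmetric splits of Petrov et al. Suppose that every category has at least logarithmically many substates, and that all their rules have positive weight. Then either the automaton is within $\varepsilon$ of every $m$-state automaton, or its binary split is improved by an arbitrarily small perturbation.

To the best of our knowledge, these are the first guarantees that compare the outcome of state splitting with the global optimum. For mixture models, Fukumizu et al. [6] give conditions under which splitting a component produces a saddle point or a local maximum. For strings, Sharan et al. [14] show that a Markov model of order $\varepsilon^{-1}\log m$ predicts the output of an $m$-state hidden Markov model to within $\varepsilon$. Rajaraman et al. [13] show that unigram models over suitable dictionaries nearly attain the entropy of Markov sources with positive transition probabilities. These two works explain why short patterns suffice to build a good model from scratch. Our task is to improve a *given* automaton, which has hidden states of its own, by means of a *single* short pattern.

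The proof draws on several known ideas. We describe splits by tree fragments, as in data-oriented parsing [2], and add them greedily, as one does with mixture components [9]. The comparison with the unknown competitor follows Ziv's inequality from universal coding [12]; see [7,10] for related arguments on trees. What is new is the use of this comparison on the hidden derivations of the current model, so that it bounds the gain available from one split, together with a change of basis that places an improvement next to the symmetric split.

Section 2 fixes notation. Section 3 states and proves the main theorem. Section 4 gives lower bounds, and Section 5 concludes.

## 2. Preliminaries

**Numbers and trees.** We write $[j]=\{1,\dots,j\}$. Throughout, $\Sigma$ is a ranked alphabet whose ranks are at most $r$, where $r\ge1$. The set of trees over $\Sigma$ is $T_\Sigma$, and $|t|$ is the number of nodes of $t$.

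**Weighted automata.** A *weighted tree automaton* (wta) $N=(Q,\Sigma,F,\delta)$ has a finite set $Q$ of states, real final weights $F(q)$, and real weights $\delta(q_1\cdots q_a,\sigma,q)$, where $a$ is the rank of $\sigma$. A tuple $(q_1\cdots q_a,\sigma,q)$ of nonzero weight is a *transition into* $q$. We let

$$N_q(\sigma[t_1,\dots,t_a])=\sum_{q_1,\dots,q_a}\delta(q_1\cdots q_a,\sigma,q)\prod_{i\in[a]}N_{q_i}(t_i),\qquad N(t)=\sum_qF(q)N_q(t).$$

It is convenient to read $F(q)$ as the weight of a transition $(q,\#,\top)$, where $\#$ is a new unary symbol and $\top\notin Q$. Then $N(t)$ is the total weight of the runs on $\#[t]$. We never count or copy $\top$.

A wta is *proper* if its weights are nonnegative and the transitions into each $q\in Q\cup\{\top\}$ have total weight 1. It is *probabilistic* if in addition $\sum_tN(t)=1$. It is *trim* if each state occurs in a run of nonzero weight on some $\#[t]$.

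Put $Z(q)=\sum_tN_q(t)$ and $Z=\sum_tN(t)$. If $N$ is proper, induction on the height of trees gives $Z(q)\le1$ and $Z\le1$. If $N$ is probabilistic and trim, then the equality $Z=1$ propagates down along the transitions, so every $Z(q)$ equals 1.

The following renormalisation is standard [3], and is also the idea behind the construction in [1].

**Lemma 2.1.** *Let $N$ have nonnegative weights, with all $Z(q)$ finite and $Z>0$. Delete the states with $Z(q)=0$, and replace the weights by*

$$\delta(q_1\cdots q_a,\sigma,q)\,\frac{\prod_iZ(q_i)}{Z(q)}\qquad\text{and}\qquad\frac{F(q)Z(q)}{Z}.$$

*The result is probabilistic and computes $N(t)/Z$. In particular, if $N$ is proper, no tree loses weight.*

**Proof.** The result is proper since $Z(q)=\sum\delta(q_1\cdots q_a,\sigma,q)\prod_iZ(q_i)$. In the weight of a run, all new factors cancel except $1/Z$. □

**Corpora.** A *corpus* is a probability distribution $\mathcal C$ on $T_\Sigma$ with finite mean size $\|\mathcal C\|=\sum_t\mathcal C(t)|t|$. This covers the finite corpora of [1], after scaling, as well as sources with infinite support. For a proper wta $N$, the *log-likelihood* and the *loss per node* are

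$$\mathit{ll}(N)=\sum_t\mathcal C(t)\ln N(t),\qquad \mathit{loss}(N)=-\mathit{ll}(N)/\|\mathcal C\|.$$

Given $m\ge1$, we put

$$\mathit{gap}(N)=\mathit{loss}(N)-\inf_A\mathit{loss}(A),$$

where $A$ ranges over all probabilistic wta with at most $m$ states.

**Splits.** A wta $N'$ with states $Q'$ is a *split* of $N$ if a map $\pi\colon Q'\to Q$ sends every transition of $N'$, including those into $\top$, to a transition of $N$. Merging by the kernel of $\pi$ thus leads back to the transitions of $N$, or to a subset of them. The states in $\pi^{-1}(q)$ are the *copies* of $q$. The split *adds* $|Q'|-|\pi(Q')|$ states, and it is *$j$-fold* if no state has more than $j$ copies.

The *even split* $N^{(j)}$ has states $Q\times[j]$. It gives every copy of a transition of rank $a$ the original weight divided by $j^a$, so it computes the same distribution as $N$. Note that $N^{(2^i)}$ is the result of $i$ consecutive even binary splits.

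A wta is *$s$-dense* if it has the same transitions, though not necessarily the same weights, as the even $s$-fold split of some wta. Every wta is 1-dense. A probabilistic wta is a *local optimum* if no probabilistic wta with the same states and transitions, and sufficiently close weights, has smaller loss.

## 3. Progress by splitting

Our main result reads as follows.

**Theorem 3.1.** *For all $m,n\ge1$ and $0<\varepsilon\le1$, there are numbers*

$$k=O\big(r^2\varepsilon^{-1}\ln(2mn/\varepsilon)\big)\qquad\text{and}\qquad\gamma\ge(2mn/\varepsilon)^{-O(1/\varepsilon)},$$

*where the first implied constant is absolute and the second depends only on $\Sigma$, with the following property. Let $\mathcal C$ be a corpus, and let $N$ be a trim probabilistic wta with $n$ states, finite loss, and $\mathit{gap}(N)>\varepsilon$.*

1. *Some probabilistic split $N'$ of $N$ adds fewer than $k$ states and satisfies $\mathit{gap}(N')\le(1-\gamma)\,\mathit{gap}(N)$.*
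2. *If $N$ is $s$-dense and $s(j-1)\ge k$, then $N'$ can be chosen $j$-fold, and $N^{(j)}$ is not a local optimum.*
3. *The split–merge procedure of Definition 3.3, started in $N$, reaches a gap of at most $\varepsilon$ within $\lceil(2/\gamma)\ln(\mathit{loss}(N)/\varepsilon)\rceil$ rounds. Each round adds fewer than $k$ states, and the total never exceeds $n+k/\gamma$.*

Part 2 applies to every $N$ with $j=k+1$, and to every $k$-dense $N$ with $j=2$.

The idea is to cut the runs of $N$ on the corpus into blocks of logarithmic size, and to compare how often each block occurs with the weight that $N$ gives it. A block that occurs too often can be given states of its own, and this raises the likelihood. If no block occurs too often, a competitor can win only by carrying information across the cuts. Its advantage is then logarithmic per cut, and hence small per node.

For the rest of the section we fix $\mathcal C$, $N$, $m$ and $\varepsilon$, and set

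$$\Lambda=\ln\frac{2mn}{\varepsilon},\qquad\beta=\frac{\varepsilon}{200\Lambda},\qquad\ell=\Big\lceil\frac{2(r+2)}{\beta}\Big\rceil,\qquad k=(r+1)\ell,$$

$$T=(n+1)(|\Sigma|+2)^k\big((k+r)n+1\big)^r,\qquad\gamma=\frac{\beta}{4T},\qquad S=\|\mathcal C\|+1.$$

These values of $k$ and $\gamma$ have the stated orders. As $\Lambda\ge\ln2$, we have $\beta<1/2$ and $\ln(2mn^2/\beta^2)+6\le4\Lambda+17\le50\Lambda$. Together with $S\le2\|\mathcal C\|$, this yields

$$\beta S\Big(\ln\frac{2mn^2}{\beta^2}+6\Big)\le\frac{\varepsilon}{2}\,\|\mathcal C\|.\tag{1}$$

We begin by describing the splits that will be used.

**Definition 3.1** *(Fragments).* A *fragment* $b$ consists of a *root state* in $Q\cup\{\top\}$ and a tree in which some leaves other than the root, called *holes*, are labelled by states in $Q$. The root is labelled $\#$ if the root state is $\top$, and all remaining nodes carry symbols of $\Sigma$. The *size* $|b|$ is the number of nodes that are not holes. Such nodes, other than the root, are *interior*.

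We require that $b$ has a *witness*: an assignment of states to the interior nodes which, together with the root state and the hole labels, uses only transitions of $N$. We denote by $\mathcal F$ the set of fragments of size at most $k$ with at most $r$ holes. ◊

A fragment is determined by its root state, its symbols in preorder, and the preorder positions and labels of its holes. Hence $|\mathcal F|\le T$. The fragments of size 1 are the transitions of $N$.

**Definition 3.2** *(Grammars).* A *grammar* is a map $G\colon\mathcal F\to[0,1]$ under which the fragments with any given root state have total weight 1. A *partial derivation* is a nonempty finite tree of fragments, in which each child fills a hole of its parent that is labelled with the child's root state. Its *yield* is the fragment so assembled, and its weight $G(d)$ is the product of the weights of its fragments. A *derivation of* $t$ has yield $\#[t]$. We write $G(t)$ for the total weight of the derivations of $t$.

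For $b\in\mathcal F$ and $\lambda\ge0$, the *insertion* $G[b,\lambda]$ is obtained by adding $\lambda$ to the weight of $b$, and then dividing the weights of all fragments with the same root state by $1+\lambda$. ◊

Every grammar is *realised* by a proper split of $N$. We keep the states in $Q$, and choose a witness for each $b$ with $G(b)>0$. Every interior node of $b$ receives a new state, which is a copy of its state in the witness. Every node of $b$ that is not a hole receives a transition, of weight $G(b)$ at the root and 1 elsewhere. Runs of nonzero weight then correspond to derivations of nonzero weight, so the realisation computes $G(t)$.

We use *ll*, *loss* and *gap* for grammars accordingly. The automaton $N$ is itself a grammar. An insertion adds fewer than $k$ states, and no realisation has more than $n+kT$ states.

**Example 3.2.** Let $\mathcal C$ be uniform on $f[0,0]$ and $f[1,1]$. Let $N$ have the final state $p$, the transition $(qq,f,p)$ of weight 1, and transitions into $q$ of weight $1/2$ on the leaves 0 and 1. Both corpus trees get probability $1/4$, and no change of weights improves the likelihood. Now insert the fragment $f[0,0]$, with root state $p$ and $\lambda=1/2$. This adds two copies of $q$. The probabilities become $1/2$ and $1/6$, so their product rises from $1/16$ to $1/12$. ◊

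**Definition 3.3** *(The split–merge procedure).* Start with $G=N$, and repeat the following round.

- *Split.* Among the insertions $G[b,\lambda]$, where $b\in\mathcal F$ and $\lambda\in[0,1]$ is a multiple of $\beta^2/T$, choose one of least loss.
- *Retrain and merge.* Continue with any grammar that retains at least half of the decrease in loss achieved by this insertion.

The output is the realisation of the current grammar, renormalised by Lemma 2.1. ◊

The second step permits any number of EM iterations. It also permits merging the states of any inserted fragments back into their originals and re-estimating the weights, as long as this does not cost too much. On a finite corpus, the likelihood of each candidate is computed by the usual bottom-up recursion. The first step then takes a number of arithmetic operations polynomial in $1/\gamma$ and the total size of the corpus trees.

To analyse a round, we partition derivations by a variant of standard tree clustering (cf. [5]). Call a tree $t$ *short* if $|t|+1<\ell$, and *long* otherwise.

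**Lemma 3.3.** *Every derivation $d$ of a tree $t$ can be partitioned into connected parts whose yields lie in $\mathcal F$. There is one part if $t$ is short, and there are at most $\beta(|t|+1)$ parts if $t$ is long.*

**Proof.** Call a node of $d$ *large* if its fragment has size at least $\ell$. We process $d$ bottom-up. The part at a node $x$ consists of $x$ and the parts at those children of $x$ that were left open. We close the part at $x$ if

- (a) its yield has size at least $\ell$,
- (b) $x$ is the root or a child of a large node, or
- (c) its yield has at least two holes.

An open part has size below $\ell$ and at most one hole. Since $x$ has at most $r$ children, its part has at most $r$ holes. If $x$ is large, the part is $x$ alone. Otherwise, it has size less than $(r+1)\ell=k$. Witnesses compose, so every yield lies in $\mathcal F$.

The closed parts form a tree, in which the children of a part correspond to its holes. Each leaf of this tree satisfies (a) or (b). If $t$ is short, only the root can do so, and there is one part.

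If $t$ is long, put $u=|t|+1\ge\ell$. At most $u/\ell$ parts satisfy (a), and at most $1+ru/\ell\le(r+1)u/\ell$ satisfy (b). The parts that satisfy (c) are branching nodes, and so are fewer than the leaves. The total is at most $2(r+2)u/\ell\le\beta u$. □

We fix such a partition for each $d$, and call the yields of its parts the *blocks* of $d$. Blocks lie in $\mathcal F$ even when $d$ already uses inserted fragments. For this reason the size of the splits does not grow from round to round.

**Definition 3.4** *(Block statistics).* Let $G$ be a grammar of finite loss. For $b\in\mathcal F$, let $P(b)$ be the total weight of the partial derivations with yield $b$. Let $c_b(d)$ be the number of blocks of $d$ that equal $b$, and put

$$\nu(b)=\sum_t\mathcal C(t)\sum_{d\text{ derivation of }t}\frac{G(d)}{G(t)}\,c_b(d).$$

Let $\kappa(b)=1$ if the root state of $b$ is $\top$, and $\kappa(b)=S$ otherwise. If $\nu(b)>0$, then $P(b)>0$, and we define

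$$\rho(b)=\frac{\nu(b)}{\kappa(b)P(b)}.\qquad◊$$

We have $\nu(b)\le\kappa(b)$ and $\sum_b\nu(b)|b|=S$. Below, sums over $b$ range over the fragments with $\nu(b)>0$. The next lemma shows that a fragment with $\rho(b)>1$ is worth inserting.

**Lemma 3.4.** *If $\nu(b)>0$ and $\lambda\ge0$, then*

$$\mathit{ll}(G[b,\lambda])-\mathit{ll}(G)\ \ge\ \nu(b)\ln\Big(1+\frac{\lambda}{P(b)}\Big)-\lambda\kappa(b).$$

**Proof.** We first omit the division by $1+\lambda$, and regard the extra weight as belonging to a duplicate $b'$ of $b$. Take a derivation that may use $b'$, and expand each occurrence of $b'$ into a partial derivation with yield $b$. This gives a pair $(d,O)$, where $d$ is an ordinary derivation and $O$ is a set of disjoint connected parts of $d$ with yield $b$. Each such pair arises exactly once, and the expansions of one occurrence have total weight $P(b)$. The new weight of $t$ is therefore

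$$\sum_{(d,O)}G(d)\Big(\frac{\lambda}{P(b)}\Big)^{|O|}\ \ge\ \sum_dG(d)\Big(1+\frac{\lambda}{P(b)}\Big)^{c_b(d)}.$$

The inequality keeps only those $O$ that consist of parts of the fixed partition of $d$.

A derivation of $t$ has at most $|t|+1$ fragments, and exactly one of them has root state $\top$. The division thus costs a factor of at most $(1+\lambda)^{|t|+1}$, and only $1+\lambda$ if $b$ has root state $\top$. We now divide by $G(t)$, take logarithms, and apply Jensen's inequality to the distribution $G(d)/G(t)$. Averaging over $\mathcal C$ and using $\ln(1+\lambda)\le\lambda$ gives the claim. □

Conversely, the ratios $\rho(b)$ account for almost all of the advantage of any competitor.

**Lemma 3.5.** *Every grammar $G$ of finite loss satisfies*

$$\|\mathcal C\|\,\mathit{gap}(G)\ \le\ \sum_b\nu(b)\ln\rho(b)+\beta S\Big(\ln\frac{2mn^2}{\beta^2}+3\Big).$$

**Proof.** Let $A$ be a probabilistic wta of finite loss with at most $m$ states. For a fragment $b$, let $A(b)$ be the total weight of the runs of $A$ on the tree of $b$. Here a hole may take any state of $A$ and contributes the factor 1. The root may also take any state of $A$, unless it is labelled $\#$, in which case it takes $\top$.

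Suppose that a derivation of $t$ has the blocks $b_1,\dots,b_p$. Then

$$A(t)\le\prod_iA(b_i)\qquad\text{and}\qquad G(t)\ge\prod_iP(b_i).$$

The first inequality holds because a run of $A$ is determined by its restrictions to the blocks, and its weight is the product of theirs. The second holds because different ways of deriving the blocks give different derivations of $t$. Taking logarithms and averaging as in Definition 3.4, we obtain

$$\mathit{ll}(A)-\mathit{ll}(G)\le\sum_b\nu(b)\ln\frac{A(b)}{P(b)}=\sum_b\nu(b)\ln\rho(b)+\sum_b\nu(b)\ln\frac{\kappa(b)A(b)}{\nu(b)}.\tag{2}$$

It remains to bound the last sum.

Consider first the fragments $b=\#[t]$ with $t$ short. They have $\kappa(b)=1$, $\nu(b)=\mathcal C(t)$ and $A(b)=A(t)$. By $\ln x\le x-1$, they contribute at most

$$\sum_{t\text{ short}}\big(A(t)-\mathcal C(t)\big)\le\sum_{t\text{ long}}\mathcal C(t)\le S/\ell\le\beta S.\tag{3}$$

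Let $\sum'$ range over the other fragments. They occur as blocks of long trees only, so $V=\sum'\nu(b)\le\beta S$ by Lemma 3.3. We may assume $V>0$. Let $z(b)$ be the number of holes of $b$. Each hole of a block is the root of another block, so $\sum'\nu(b)z(b)\le V$. Define

$$w(b)=A(b)\,(\beta/n)^{z(b)}(1-\beta)^{|b|-1}.$$

We claim that $\sum'w(b)\le2mn$. To see this, start in a state of $A$, or in $\top$, and generate a tree top-down with the weights of $A$. Expand the root. Turn each later node into a hole with probability $\beta$, giving it a uniformly random label from $Q$, and expand it otherwise. Then $w(b)$ is the probability of generating the tree of $b$, summed over the possible starting states. There are at most $mn$ pairs of a starting state and a root state in $Q$, in addition to the pair $(\top,\top)$. Hence the sum is at most $mn+1\le2mn$.

We can now compute as follows:

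$$\begin{aligned}
\sum\nolimits'\nu(b)\ln\frac{\kappa(b)A(b)}{\nu(b)}
&\le\sum\nolimits'\nu(b)\ln\frac{S\,w(b)}{\nu(b)}+V\ln\frac n\beta+S\ln\frac1{1-\beta}&&\text{by the definition of }w\\
&\le V\ln\frac{2mnS}{V}+V\ln\frac n\beta+2\beta S&&\text{by Jensen, and as }\beta<\tfrac12\\
&\le\beta S\Big(\ln\frac{2mn^2}{\beta^2}+2\Big)&&\text{as }V\le\beta S.
\end{aligned}$$

The last step uses that $x\ln(2mnS/x)$ increases for $x\le2mnS/e$. We add (3), substitute in (2), and take the supremum over $A$. □

Together, the two lemmas bound the progress made in one round.

**Lemma 3.6.** *If $G$ has finite loss and $\mathit{gap}(G)>\varepsilon$, then the split step of Definition 3.3 lowers the loss by at least $\gamma\cdot\mathit{gap}(G)$.*

**Proof.** Let $\Gamma\ge0$ be the increase in *ll* achieved by the step, and put $\lambda_0=\beta^2/T$. Given $b$ with $\nu(b)>0$, let $\lambda$ be the least multiple of $\lambda_0$ that is at least $\beta\nu(b)/\kappa(b)$. Then $\lambda\le\beta+\lambda_0\le1$, and Lemma 3.4 gives

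$$\Gamma\ge\nu(b)\big(\ln(1+\beta\rho(b))-\beta\big)-\lambda_0S.$$

The weighted inequality of arithmetic and geometric means gives $1+\beta\rho\ge(1+\beta)\rho^{\beta/(1+\beta)}$. Also, $\ln(1+\beta)\ge\beta-\beta^2/2$. It follows that

$$\nu(b)\ln\rho(b)\le\frac{1+\beta}{\beta}\Big(\Gamma+\lambda_0S+\frac{\beta^2}{2}\nu(b)\Big)\le\frac2\beta(\Gamma+\lambda_0S)+\beta\nu(b).$$

There are at most $T$ fragments, so $\sum_b\nu(b)\ln\rho(b)\le\Gamma/(2\gamma)+3\beta S$. By Lemma 3.5 and (1),

$$\Gamma/\|\mathcal C\|\ge2\gamma\big(\mathit{gap}(G)-\varepsilon/2\big)\ge\gamma\cdot\mathit{gap}(G).\qquad□$$

An insertion treats the copies of a state very differently, whereas an even split treats them alike. Nevertheless, a change of basis turns a light insertion into a small perturbation of the even split.

**Lemma 3.7.** *Let $b\in\mathcal F$ have a witness that uses no state at more than $j-1$ interior nodes. For all small $\eta>0$, there are probabilistic wta $N_\eta$ with the same states and transitions as $N^{(j)}$ such that*

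$$N_\eta(t)\ge N[b,\eta^{|b|}](t)\quad\text{for all }t,\qquad\text{and}\qquad N_\eta\to N^{(j)}\quad\text{as }\eta\to0.$$

**Proof.** Let $H$ realise $N[b,\eta^{|b|}]$ with the given witness. We rename each original state $q$ as $(q,1)$, and its new copies as $(q,2),(q,3),\dots$. We fill the unused indices up to $j$ with dummy states. A dummy $(q,i)$ receives the transitions $((q_1,1)\cdots(q_a,1),\sigma,(q,i))$ with their weights in $N$, and is not used otherwise. Now $H$ is a proper split of $N$ with state set $Q\times[j]$.

Each $(q,i)$ with $i\ge2$ is given a scale $e_{q,i}$. It is $\eta$ for a dummy. For the state of an interior node $v$, it is $\eta^p$, where $p$ is the number of non-hole nodes in the subtree of $b$ at $v$. Define a $j\times j$ matrix $D_q$ by letting $x=D_qy$ mean

$$x_1=\frac1j\sum_ly_l,\qquad x_i=x_1+\frac{y_i-y_1}{e_{q,i}}\quad(i\ge2).$$

This matrix is invertible, with

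$$y_1=x_1-\frac1j\sum_{l\ge2}e_{q,l}(x_l-x_1),\qquad y_i=y_1+e_{q,i}(x_i-x_1)\quad(i\ge2).$$

We read off three properties.

- Every row of $D_q$ and of $D_q^{-1}$ sums to 1.
- The first row of $D_q$ is constantly $1/j$, and row $i\ge2$ is $O(1/e_{q,i})$.
- The first column of $D_q^{-1}$ tends to the all-ones vector, and column $i\ge2$ is $O(e_{q,i})$.

Let $D_\top=(1)$. We define a wta $H'$ by giving $((q_1,i_1)\cdots(q_a,i_a),\sigma,(q,i))$ the weight

$$\sum_{l,l_1,\dots,l_a}D_q^{-1}[i,l]\ \delta_H\big((q_1,l_1)\cdots(q_a,l_a),\sigma,(q,l)\big)\prod_{h\in[a]}D_{q_h}[l_h,i_h].\tag{4}$$

The matrices cancel along each edge of a tree, so $H'(t)=H(t)$. By the first property, the weights into each state, and into $\top$, still sum to 1. Moreover, (4) is zero unless $(q_1\cdots q_a,\sigma,q)$ is a transition of $N$.

Consider the contributions to (4) as $\eta\to0$. The original transitions between first copies contribute, in the limit, $\delta(q_1\cdots q_a,\sigma,q)/j^a$. Transitions into dummies contribute $O(\eta)$.

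There remain the transitions of $b$, when $|b|>1$. Take a node of $b$ whose subtree has $p$ non-hole nodes. The rows belonging to its children contribute $O(\eta^{-(p-1)})$ together. If the node is interior, its column contributes $O(\eta^p)$. If it is the root, the weight of its transition is at most $\eta^p$. In both cases the product is $O(\eta)$.

Thus $H'\to N^{(j)}$. For small $\eta$, the wta $H'$ is therefore proper and has exactly the transitions of $N^{(j)}$. Let $N_\eta$ be its renormalisation by Lemma 2.1. Each mass $Z(q,i)$ in $H'$ is at most 1. It is bounded below by its finite partial sums, which converge to those of $N^{(j)}$, where the mass is 1. Hence all masses tend to 1, and $N_\eta\to N^{(j)}$. □

The theorem now follows.

**Proof of Theorem 3.1.** For Part 1, apply Lemma 3.6 to $G=N$, realise the chosen insertion, and renormalise it.

For Part 2, note that if $N$ is $s$-dense, each state in a witness can be replaced by any of the $s$ states of its group. A fragment in $\mathcal F$ has fewer than $k\le s(j-1)$ interior nodes. It therefore has a witness that uses no state more than $j-1$ times. With this witness, $N'$ is $j$-fold.

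Next, Lemma 3.5 and (1) give $\sum_b\nu(b)\ln\rho(b)>0$ for $G=N$, so some $b$ has $\rho(b)>1$. The lower bound of Lemma 3.4 is then positive for all small $\lambda>0$. By Lemma 3.7, every neighbourhood of $N^{(j)}$ contains a probabilistic wta of smaller loss.

For Part 3, Lemma 3.6 shows that each round that starts with a gap above $\varepsilon$ multiplies the gap by at most $1-\gamma/2$. No round increases the gap, and initially it is at most $\mathit{loss}(N)$. This gives the number of rounds. The number of states is at most $n+kT\le n+k/\gamma$. □

## 4. Limitations

We now ask whether smaller splits would do. In the three propositions below, the corpus is finite and $N$ is bottom-up deterministic. The splits in question bring no gain under *any* choice of weights, so a learner that undoes unprofitable splits never leaves $N$.

First, the number of added states in Theorem 3.1 is optimal up to a constant factor, already for strings.

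**Proposition 4.1.** *For every $0<\varepsilon\le1/10$, there are arbitrarily large $m$, a corpus, and a probabilistic wta $N$ with $n\le m$ states such that $\mathit{gap}(N)>\varepsilon$, but every probabilistic split of smaller loss adds $\Omega(\varepsilon^{-1}\ln(2mn/\varepsilon))$ states.*

**Proof.** We use unary symbols $0,1,c$ and a leaf $e$, and write trees as strings. Take an integer $h\ge\ln(1/\varepsilon)$, and let $p=\lfloor h/(4\varepsilon)\rfloor$. The corpus is uniform on the strings $wc^pwe$ with $w\in\{0,1\}^h$.

The wta $N$ has one state for each of the $n=2h+p+1$ positions, and chooses the $2h$ bits uniformly and independently. A wta with $m=2^hn$ states computes the corpus exactly. Since $n\le0.55\,h/\varepsilon$, we get $\mathit{gap}(N)\ge(h\ln2)/n>\varepsilon$.

If a probabilistic split $N'$ adds fewer than $p$ states, then the state of some $c$-position has at most one copy. All runs pass through this copy, so $N'(wc^pw'e)=g(w)g'(w')$ for nonnegative functions with $\sum_wg(w)\cdot\sum_wg'(w)\le1$. Jensen's inequality gives

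$$\mathit{ll}(N')\le\ln\Big(2^{-h}\sum_wg(w)\Big)+\ln\Big(2^{-h}\sum_wg'(w)\Big)\le-2h\ln2=\mathit{ll}(N).$$

Finally, $\ln(2mn/\varepsilon)=O(h)$, so $p$ has the claimed order. □

Next we bound the number of copies per state. Let $\Sigma$ consist of a binary symbol $f$ and leaves $a_1,\dots,a_v$. Let $U$ be the wta with one state per height that computes the uniform distribution on the complete binary trees of height $h$. Such a tree has $B=2^h$ leaves, and we write $t_i\in[v]$ for the index of its $i$th leaf label. Let $W_j$ be the linear span of the functions

$$t\mapsto\prod_{i\in[B]}u_{\alpha(i)}(t_i),\qquad\text{where }\alpha\colon[B]\to[j]\text{ and }u_1,\dots,u_j\in\mathbb R^v.\tag{5}$$

This space contains the constants. A corpus on these trees is *$j$-balanced* if every function in $W_j$ has the same mean under it as under $U$.

**Lemma 4.2.** *If $\mathcal C$ is $j$-balanced, then no probabilistic $j$-fold split of $U$ has smaller loss than $U$.*

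**Proof.** Let $N'$ be such a split, and let $u_l$ list the weights of the transitions into the $l$th copy of the leaf state. As a function of the leaf labels, the weight of a fixed run is a multiple of a function (5). Hence $N'\in W_j$. Since $U(t)$ is constant,

$$\mathit{ll}(N')-\mathit{ll}(U)\le\ln\sum_t\mathcal C(t)\frac{N'(t)}{U(t)}=\ln\sum_tN'(t)=0.\qquad□$$

We find balanced corpora of small support by the dimension argument used for small sample spaces [8].

**Proposition 4.3.** *For every $j\ge2$, there are a wta $U$ as above with $O(\log j)$ states, a corpus, and $m=2^{O(j^2\log^2j)}$ such that $\mathit{gap}(U)>1/3$, but no probabilistic $j$-fold split of $U$ has smaller loss.*

**Proof.** Take $v=4j$, and let $B$ be the least power of two with $(B+1)^{jv}\le2^B$. Then $B=O(j^2\log j)$. For fixed $\alpha$, the function (5) depends only on the $jv$ numbers $|\{i\mid\alpha(i)=l,\ t_i=a\}|$. Therefore

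$$\dim W_j\le j^B(B+1)^{jv}\le(2j)^B.$$

The evaluation functionals of the trees lie in an affine hyperplane of the dual of $W_j$. By Carathéodory's theorem, their mean under $U$ is a convex combination of at most $(2j)^B$ of them. The coefficients form a $j$-balanced corpus $\mathcal C$, to which Lemma 4.2 applies.

A wta with separate states for each corpus tree computes $\mathcal C$ with at most $m=2B(2j)^B$ states. Its log-likelihood is at least $-B\ln(2j)$, whereas $\mathit{ll}(U)=-B\ln(4j)$. As $\|\mathcal C\|=2B-1$, the gap exceeds $(\ln2)/2>1/3$. □

The bound on $k$ in Theorem 3.1 does not depend on the number of symbols. We may therefore combine Part 2 with Proposition 4.3.

**Corollary 4.4.** *For binary trees, $n\le m$, and a gap above $1/3$, the worst-case number of consecutive binary splits needed before the loss can decrease is $\Theta(\log\log m)$.*

The tolerance $\varepsilon$ cannot be dispensed with either. For an exact fit, the number of copies needed can be polynomial in $m$, even when a deterministic automaton generates the corpus.

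**Proposition 4.5.** *For every $j\ge1$, there are a wta $U$ with $j+1$ states and a corpus $\mathcal C\ne U$ such that a bottom-up deterministic, probabilistic $(2j+3)$-fold split of $U$ computes $\mathcal C$, but no probabilistic $j$-fold split has smaller loss than $U$.*

**Proof.** Take $v=j+1$ and $h=j$. We evaluate a tree by Gaussian elimination. The leaf $a_l$ has the unit vector $\mathbf e_l\in\mathbb R^{j+1}$ as its value. A node of height $i$ whose children have the values $x$ and $y$ has the value $x_iy-y_ix$. Let $\chi(t)$ be the last coordinate of the value at the root.

By induction, every value lies in $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_{j+1}\}$. Every $\mathbf e_l$ with $l>i$ is attained at height $i$, namely from children with the values $\mathbf e_i$ and $\mathbf e_l$. Thus $\chi$ takes its values in $\{-1,0,1\}$ and is not identically zero.

We claim that $\chi$ is orthogonal to $W_j$. The evaluation is multilinear in the leaves. The inner product of $\chi$ with (5) is therefore the last coordinate at the root when leaf $i$ is given the value $u_{\alpha(i)}$. In this evaluation, every value lies in the span of $u_1,\dots,u_j$, and the first $i$ coordinates vanish at height $i$. If the first $j$ coordinates of $u_1,\dots,u_j$ form an invertible matrix, the value at the root must then be zero. Such choices are dense, so the claim follows by continuity.

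It follows that $\mathcal C(t)=U(t)(1+\chi(t))$ is a $j$-balanced corpus different from $U$, and Lemma 4.2 applies. To compute $\mathcal C$, split each state of $U$ according to the $2j+3$ possible values. Keep the transition weights, give the copy of the root state with value $x$ the final weight $1+x_{j+1}$, and apply Lemma 2.1. □

Our last example explains why, for finite samples, it is the size of the gain in Theorem 3.1 that matters.

**Example 4.6.** Let $\mathcal C$ be finite, and let $N$ be trim and probabilistic, with finite loss and infinite support. Index the two copies of each state by a sign $\tau=\pm1$. In $N^{(2)}$, multiply the weight of each transition from signs $\tau_1,\dots,\tau_a$ into sign $\tau$ by $1+z\tau\tau_1\cdots\tau_a$. Multiply the final weight of each state of sign $\tau$ by $1+\lambda\tau$.

By induction, the state $(q,\tau)$ assigns $t$ the weight $N_q(t)(1+\tau z^{|t|})$, so the wta computes $N(t)(1+\lambda z^{|t|})$. After renormalisation, the derivative of *ll* with respect to $\lambda$ at 0 is

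$$\sum_t\big(\mathcal C(t)-N(t)\big)z^{|t|}.$$

This power series is not identically zero, so it is nonzero for all small $z\neq0$, and $N^{(2)}$ is not a local optimum. However, this perturbation only adjusts the distribution of tree sizes, and comes with no lower bound on its gain. Theorem 3.1 guarantees a fraction of the gap that does not depend on the corpus, and so persists as the sample grows. ◊

## 5. Conclusion

Dietze's conjecture says that merging alone cannot improve a deterministic automaton that accepts the corpus. We have shown that splitting improves any probabilistic tree automaton of finite loss that is more than $\varepsilon$ per node away from the best $m$-state automaton. Splits with $O(\varepsilon^{-1}\log(2mn/\varepsilon))$ new states suffice, this order is necessary, and a greedy succession of such splits and merges brings the gap down to $\varepsilon$.

The convergence bound is exponential in $1/\varepsilon$, and it concerns a procedure that searches for its splits. For the randomly perturbed even splits of [11], we have shown that improvements exist arbitrarily close by, but not how quickly EM finds them. It also remains open whether the number of copies needed per state is closer to $\sqrt{\log m}$ or to $\log m$, and whether it must depend on $n$.

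## References

[1] J. Björklund, The impact of state merging on predictive accuracy in probabilistic tree automata: Dietze's conjecture revisited, J. Comput. Syst. Sci. 146 (2024) 103563.

[2] R. Bod, A computational model of language performance: data oriented parsing, in: Proceedings of COLING, 1992.

[3] Z. Chi, Statistical properties of probabilistic context-free grammars, Comput. Linguist. 25 (1) (1999) 131–160.

[4] T. Dietze, A Formal View on Training of Weighted Tree Automata by Likelihood-Driven State Splitting and Merging, Dissertation, Technische Universität Dresden.

[5] G.N. Frederickson, Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees, SIAM J. Comput. 26 (2) (1997) 484–538.

[6] K. Fukumizu, S. Akaho, S. Amari, Critical lines in symmetry of mixture models and its application to component splitting, in: Advances in Neural Information Processing Systems 15, 2002, pp. 889–896.

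[7] D. Hucke, M. Lohrey, L. Seelbach Benkner, Entropy bounds for grammar-based tree compressors, arXiv:1901.03155, 2019.

[8] D. Koller, N. Megiddo, Constructing small sample spaces satisfying given constraints, SIAM J. Discrete Math. 7 (2) (1994) 260–274.

[9] J.Q. Li, A.R. Barron, Mixture density estimation, in: Advances in Neural Information Processing Systems 12, 1999.

[10] J.I. Munro, P.K. Nicholson, L. Seelbach Benkner, S. Wild, Hypersuccinct trees – new universal tree source codes for optimal compressed tree data structures and range minima, arXiv:2104.13457, 2021.

[11] S. Petrov, L. Barrett, R. Thibaux, D. Klein, Learning accurate, compact, and interpretable tree annotation, in: Proceedings of COLING-ACL, 2006, pp. 433–440.

[12] E. Plotnik, M.J. Weinberger, J. Ziv, Upper bounds on the probability of sequences emitted by finite-state sources and on the redundancy of the Lempel–Ziv algorithm, IEEE Trans. Inf. Theory 38 (1) (1992) 66–72.

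[13] N. Rajaraman, J. Jiao, K. Ramchandran, Toward a theory of tokenization in LLMs, arXiv:2404.08335, 2024.

[14] V. Sharan, S. Kakade, P. Liang, G. Valiant, Prediction with a short memory, in: Proceedings of STOC, 2018; arXiv:1612.02526.
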